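# The Complexity of Reward Design with a Margin in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward design, a leader divides a budget $C$ among $K$ states of a Markov decision process (MDP) to influence a follower. An allocation has margin $c$ if one response of the follower stays optimal under every perturbation of $\ell_1$-norm at most $c$. The margin was introduced as a certificate of robustness. We ask whether it also makes an optimal allocation easier to find, and we show that it does. An MDP with $N$ state-action pairs and discount factor $\gamma$ has at most $N^{O(H\epsilon^{-2}\log(K+1))}$ allocation regions that admit margin $\epsilon C$, where $H=1/(1-\gamma)$ in general and $H=1$ for acyclic MDPs. These regions can be listed within a comparable time bound, which gives an exact quasi-polynomial algorithm for maximum-margin reward design. The exponent is optimal up to a constant factor for acyclic MDPs and up to a factor $H^{o(1)}$ in general. Optimality holds unconditionally for the number of regions and under the Exponential Time Hypothesis for the running time. If only the leader's payoff is required to survive the perturbations, the problem remains NP-hard.

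## 1 Introduction and Background

Reward design involves a *leader*, who places rewards in an environment, and a *follower*, who then plans in it. In network defense, for example, the leader spends a limited budget on making decoy hosts attractive, and the follower is an attacker moving through a probabilistic attack graph. The leader seldom knows exactly how attractive a decoy will look, so a useful design must tolerate errors.

Wu et al. (2024) address this need geometrically. They divide the space of allocations into *allocation regions*, on each of which a fixed response is optimal, and they seek an optimal allocation deep inside its region. The $\ell_1$-distance to the boundary of the region is the *margin*. They prove that a positive margin protects against adversarial tie-breaking, misperceived rewards, and bounded rationality. As the number of regions is bounded only by the exponential number of deterministic policies, they maximize the margin with a mixed-integer linear program (MILP).

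A leader who needs a substantial margin, however, has no use for thin regions. This raises the question studied here: *how many wide allocation regions can an MDP have, and how hard is it to find the best one?* Geometry alone gives little, since the budget set contains exponentially many well-separated points. We show that an MDP can give only quasi-polynomially many of them a wide region of their own.

**Main results.** Let $N$, $K$, $C$, and $H$ be as in the abstract.

- At most $N^{O(H\epsilon^{-2}\log(K+1))}$ allocation regions admit margin $\epsilon C$, and they can be listed deterministically in this time, up to a polynomial factor (Theorem 5). No assumption is made on the rewards, transition probabilities, or initial distribution.
- If some optimal allocation has margin $\epsilon C$, the MILP of Wu et al. can be solved exactly within the same time bound (Corollary 6).
- Some MDPs have $N^{\Omega(H^{1-o(1)}\epsilon^{-2}\log K)}$ such regions, and some acyclic MDPs have $N^{\Omega(\epsilon^{-2}\log K)}$ (Theorem 8). Under the Exponential Time Hypothesis (ETH), the same expressions bound from below the time needed to find any optimal allocation (Theorem 9).
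- The definition of the margin matters. Finding an optimal allocation is NP-hard even if the leader's *payoff* is optimal on an entire ball of radius $\Omega(C)$ (Proposition 3).

## 2 Related Work

**Reward design.** Mixed-integer formulations were given by Zhang and Parkes (2008), Ma et al. (2023), and Wu et al. (2024). Ben-Porat et al. (2024) study a variant in which every state-action pair can be rewarded. They prove NP-hardness and give approximation algorithms for stochastic trees and deterministic processes. We are not aware of an earlier subexponential exact algorithm for general MDPs under a margin condition, or of a lower bound under such a condition.

**Quasi-polynomial algorithms for games.** The usual method replaces a mixed strategy by a small sample (Althöfer, 1994; Lipton et al., 2003). Gan et al. (2023) use it to approximate robust Stackelberg equilibria. Their exponent is logarithmic in the number of pure strategies of the follower, which makes the running time exponential for an MDP. Example 4 shows that sparse allocations do not suffice here. Braverman et al. (2015) proved a quasi-polynomial ETH lower bound for finding the best approximate Nash equilibrium. Unlike theirs, our ETH bound does not use the PCP theorem.

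**Techniques.** Our upper bound uses multiplicative updates in the style of Winnow (Littlestone, 1988). Describing an object by the list of mistakes of a learner is an established idea, used for covering numbers by Zhang (2002) and for one-way communication by Aaronson (2005). It needs a short description of each mistake, whereas an allocation region can have exponentially many facets. Supplying such a description is the main new step (Lemma 7).

Our lower bounds use a one-bit sketch related to that of Charikar et al. (2002), derandomized by small-bias spaces (Naor and Naor, 1993; Alon et al., 1992). They also borrow two devices from interactive proofs: coordinate-by-coordinate checking (Lund et al., 1992) and merging two claims along a line (Goldwasser et al., 2015).

## 3 Preliminaries

### 3.1 Reward design for MDPs

We use the model of Wu et al. (2024). The follower acts in a finite MDP $(\mathcal S,\mathcal A,\mathcal T,r,\gamma,\rho)$ with $\gamma\in(0,1)$. A set $\mathcal S_d\subseteq\mathcal S$ of $K\ge1$ states, called *decoys*, can receive additional reward. The admissible allocations are
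$$\mathcal X=\{x\in\mathbb R^K\mid x\succeq0,\ \textstyle\sum_ix_i\le C\},\qquad C>0.$$
The follower's reward is $r_2^x(s,a)=r(s,a)+x(s)$, with $x(s)=0$ outside $\mathcal S_d$. The leader's reward $r_1$ is $1$ at decoys and $0$ elsewhere.

A policy $\pi$ induces the occupancy measure $m^\pi(s,a)=\sum_t\gamma^t\Pr_\pi(s_t=s,a_t=a)$. Let $\mathsf{BR}(x)$ be the set of occupancy measures that maximize $\langle r_2^x,m\rangle$. The leader's optimal value is
$$v_1^\star=\max\{\langle r_1,m\rangle\mid x\in\mathcal X,\ m\in\mathsf{BR}(x)\},$$
and a maximizing $x$ is an *optimal allocation*.

### 3.2 Allocation regions

The *allocation region* of $m$ is the convex set $\mathcal P_m=\{x\in\mathbb R^K\mid m\in\mathsf{BR}(x)\}$. It is *optimal* if it meets $\mathcal X$ and $\langle r_1,m\rangle=v_1^\star$. Let $B(x,c)$ denote the closed $\ell_1$-ball of radius $c$ around $x$.

**Definition 1 (Wide region).** An allocation $x\in\mathcal X$ has *margin* at least $c$ if $B(x,c)\subseteq\mathcal P_m$ for some $m$. A region is *$\epsilon$-wide* if it contains $B(x,\epsilon C)$ for some $x\in\mathcal X$.

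We count regions as subsets of $\mathbb R^K$. The next observation underlies the tie-breaking guarantee of Wu et al.

**Lemma 2.** If $x$ is interior to $\mathcal P_m$ and $m'\in\mathsf{BR}(x)$, then $\mathcal P_{m'}=\mathcal P_m$ and $\langle r_1,m'\rangle=\langle r_1,m\rangle$.

*Proof.* The affine function $y\mapsto\langle r_2^y,m-m'\rangle$ is nonnegative near $x$ and zero at $x$, so it vanishes identically. Hence the regions coincide. The sum of its partial derivatives is $\langle r_1,m-m'\rangle$, which is therefore zero. ∎

In particular, every wide region is the region of a deterministic policy.

For fixed $m$, the largest ball in $\mathcal P_m$ with center in $\mathcal X$ can be found by linear programming. By complementary slackness, $m\in\mathsf{BR}(y)$ if and only if some $v\in\mathbb R^{\mathcal S}$ satisfies
$$v(s)\ge r_2^y(s,a)+\gamma\sum_{s'}\mathcal T(s,a,s')v(s')\qquad\text{for all }(s,a),$$
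with equality when $m(s,a)>0$. It suffices to impose this condition at the $2K$ points $y=x\pm ce_i$.

### 3.3 Notation

Put $N=|\mathcal S||\mathcal A|\ge2$. An MDP is *acyclic* if the only cycle in its transition graph is the loop at an absorbing, reward-free sink $\bot\notin\mathcal S_d$. Set $H=1$ for acyclic MDPs and $H=1/(1-\gamma)$ otherwise. In algorithmic statements, the data are rational with total encoding length $\mathsf{size}$. The symbol $\log$ denotes the logarithm to base $2$.

Write $V^\pi(s;x)$ for the follower's value under $\pi$, which is affine in $x$, and $V(s;x)$ for the optimal value. Define the nonnegative quantities
$$G(s,a;x)=V(s;x)-r_2^x(s,a)-\gamma\sum_{s'}\mathcal T(s,a,s')V(s';x),\qquad D^\pi(s;x)=V(s;x)-V^\pi(s;x).$$
For deterministic $\pi$, the Bellman equations give
$$D^\pi(s;x)=G(s,\pi(s);x)+\gamma\sum_{s'}\mathcal T(s,\pi(s),s')D^\pi(s';x).\tag{1}$$

In our constructions, unspecified rewards are zero, and decoys and goals lead to $\bot$. Action sets may depend on the state, since actions can be duplicated.

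## 4 Obstacles to Exploiting Robustness

One might expect every robust optimum to be easy to find, simply because it is surrounded by a large set of optimal allocations. This is false.

**Proposition 3 (A robust payoff is not enough).** There is a constant $\epsilon_0>0$ for which it is NP-hard to find an optimal allocation in an acyclic MDP, even under the following promise: for some $x\in\mathcal X$, every best response to every point of $B(x,\epsilon_0C)$ gives the leader $v_1^\star$.

*Proof.* See Appendix A. ∎

An algorithm must therefore use the fact that the ball lies in a single region. A natural attempt is to enumerate allocations with small support, but this also fails.

**Example 4 (A wide region without sparse points).** Let $C=1$. The initial state has two actions. The action *commit* pays $\gamma^2/(2K)$ and reaches a uniformly random decoy at time $2$. The action *browse* reveals a uniformly random index $i$, after which the follower chooses to enter, at time $2$, either decoy $i$ or a goal with reward $1/K$. The region of *commit* is
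$$\Big\{x\ \Big|\ \sum_i\max\{0,\ 1/K-x_i\}\le1/2\Big\}.$$
It is optimal, and the uniform allocation has margin $1/2$. Yet each of its points has at least $K/2$ nonzero coordinates. It also has $2^K-1$ facets, which come from choices at states that the committing follower never visits.

## 5 Wide Allocation Regions Are Few

### 5.1 The main bound

**Theorem 5.** For $0<\epsilon\le1$, let $T=\lceil320H\epsilon^{-2}\rceil\lceil\log(K+1)\rceil$. There are at most $(2N^3)^{T+1}$ allocation regions that are $\epsilon$-wide. A deterministic algorithm lists a policy for each of them in time $N^{O(T)}\,\mathsf{size}^{O(1)}$.

*Proof.* See Appendix B.2. ∎

For acyclic MDPs, the exponent depends on neither the depth nor the discount factor.

**Corollary 6 (Exact maximum-margin design).** In time $N^{O(H\epsilon^{-2}\log(K+1))}\,\mathsf{size}^{O(1)}$, one can maximize the leader's payoff over allocations of margin at least $\epsilon C$, or report that there are none. If some optimal allocation has margin at least $\epsilon C$, the output is an optimal allocation of maximum margin.

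*Proof.* For each listed policy, compute the leader's payoff and solve the linear program of Section 3.2. Choose the largest payoff and break ties by margin. Lemma 2 shows that the payoff does not depend on which policy represents a region. If the linear program is unbounded, the region is $\mathbb R^K$ and any admissible allocation may be returned. ∎

Unlike the MILP of Wu et al., this procedure does not need $v_1^\star$ as input.

### 5.2 A short list of search directions

Scale $r$ and $C$ so that $C=1$. A probability vector $p=(p_0,\dots,p_K)$ represents the allocation $x^0=(p_1,\dots,p_K)$. Define the *probes*
$$x^0,\qquad x^i=x^0+\tfrac\epsilon2e_i\quad(1\le i\le K).$$
For each $j\in\{0,\dots,K\}$, fix a deterministic policy $\pi_j$ that is optimal from every state under $x^j$. Each tuple $(s_0,j,s,a)$ defines a *candidate* $g\in\mathbb R^{K+1}$ by
$$g_i=V(s_0;x^i)-V^{\pi_j}(s_0;x^i)-H\,G(s,a;x^i),\qquad0\le i\le K.\tag{2}$$
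There are at most $2N^3$ candidates, and they are computed without reference to any target region.

**Lemma 7.** Let $\beta=\epsilon^2/(80H)$. Suppose that a region $\mathcal P$ contains $B(x^\star,\epsilon)$, where $x^\star\in\mathcal X$ is represented by $p^\star$. For every $p$, either all probes lie in $\mathcal P$, or some candidate $g\ne0$ satisfies
$$\langle g,p^\star-p\rangle\ge\max\Big\{\beta\|g\|_\infty,\ 2\sqrt{\beta\textstyle\sum_ip_ig_i^2}\Big\}.\tag{3}$$

*Proof.* See Appendix B.1. ∎

The lemma can be understood as follows. A good direction toward $\mathcal P$ is obtained by comparing the unknown policy $\pi$ of that region with a known policy $\pi_j$. Describing $\pi$ takes too many bits. By (1), however, the loss of $\pi$ at each probe is a discounted sum of the known quantities $G$ along its trajectory. One random state-action pair from that trajectory therefore estimates the comparison at all probes at once. Because $G$ is nonnegative, the variance grows like $H$ rather than $H^2$.

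## 6 The Exponent Is Essentially Optimal

The next two theorems involve a function $h(\gamma)\ge1$, defined in Appendix C.4, that satisfies
$$h(\gamma)=(1-\gamma)^{-1+o(1)}\qquad\text{as }\gamma\to1.$$

**Theorem 8 (Number of regions).** There are absolute constants $a,c_0>0$ with the following property. Fix rational numbers $\gamma\in[1/2,1)$ and $\epsilon\in(0,1/64]$. For all sufficiently large $N$ and all $K$ with $(\log N)^a\le K\le N$, some instance with discount factor $\gamma$, at most $N$ state-action pairs, and at most $K$ decoys has at least
$$N^{c_0h(\gamma)\epsilon^{-2}\log K}$$
optimal regions that are $\epsilon$-wide. With $h(\gamma)$ replaced by $1$, the instance can be taken acyclic.

**Theorem 9 (Running time).** Consider the task of finding an optimal allocation, given the promise that some optimal allocation has margin at least $\epsilon C$.

1. Under ETH, there is an absolute constant $c_1>0$ such that, for each fixed $\gamma$ and $\epsilon$ as in Theorem 8, no algorithm solves the task in time $N^{c_1h(\gamma)\epsilon^{-2}\log K}\,\mathsf{size}^{O(1)}$. With $h(\gamma)$ replaced by $1$, this holds for acyclic MDPs.
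2. If $\epsilon=1/64$ and $\gamma$ is part of the input, the task has no quasi-polynomial algorithm unless every problem in NP has one.

*Proof of Theorems 8 and 9.* See Appendix C. ∎

Here ETH is the assertion that, for some $\delta>0$, no deterministic algorithm solves 3-SAT on $n$ variables in time $O(2^{\delta n})$ (Impagliazzo and Paturi, 2001).

Both proofs use the allocation to store a long message. The follower is asked about parts of the message and prefers to answer truthfully, even after the allocation is perturbed. For a very long message, a perturbation can concentrate on one part and make a false answer attractive there. Cycles remove this incentive, because one false answer can be made to force many later ones at random positions. This is why the effective horizon matters for general MDPs although the depth does not matter for acyclic ones.

## 7 Conclusions

The margin of an allocation controls the complexity of reward design as well as its robustness. For fixed relative margin and discount factor, an exact optimum can be found in quasi-polynomial time, and under ETH this cannot be improved to polynomial time. For acyclic MDPs, we have determined the exponent up to a constant factor. For general MDPs, a factor $H^{o(1)}$ remains between the bounds. The results concern worst-case complexity, and we do not claim that the enumeration outperforms MILP solvers on practical instances.

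## A Proof of Proposition 3

We use the following consequence of Berman and Karpinski (1999). For some $\eta\in(0,1)$, given an $n$-vertex graph of maximum degree $3$ and an integer $1\le k<n$, it is NP-hard to distinguish whether the smallest vertex cover has size at most $k$ or more than $k+\eta n$. We may assume $\eta n>24$.

Let $E$ be the edge set. Take $C=k$, one decoy per vertex, and $n^2$ dummy decoys. The initial state has two actions, each of which leads to a decoy or goal at time $2$.

- The action *edge* pays $\gamma^2\big(1-(|E|-\eta n/2)/(3n)\big)$. Each edge is then drawn with probability $1/(3n)$, and the follower enters the decoy of an endpoint of his choice. With the remaining probability, he reaches a uniformly random dummy.
- The action *vertex* draws a uniformly random vertex. The follower enters either its decoy or a goal with reward $1$.

The leader receives $\gamma^2$ under *edge*, which is the largest possible payoff. For $x\in\mathcal X$, she receives at most $\gamma^2k/n$ under *vertex*, since at most $k$ decoys have reward $1$ or more.

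The follower's advantage of *edge* over *vertex* is $\gamma^2\Gamma(x)/(3n)$, where
$$\Gamma(x)=\Phi(x)-|E|+\eta n/2+e(x),\qquad\Phi(x)=\sum_{uv\in E}\max\{x_u,x_v\}-3\sum_u\max\{0,x_u-1\}.$$
The term $e(x)$ comes from the dummies and satisfies $|e(x)|\le3\|x\|_1/n\le6$ whenever $\|x\|_1\le2k$.

Suppose there is a cover of size at most $k$. Its indicator vector $x$ has $\Phi(x)=|E|$. Since $\Phi$ is $6$-Lipschitz in the $\ell_1$-norm, $\Gamma\ge\eta n/4-6>0$ on $B(x,\eta k/24)$. The promise thus holds with $\epsilon_0=\eta/24$. Moreover, $v_1^\star=\gamma^2$, so every optimal allocation has $\Gamma\ge0$.

In the other case, every set of at most $k$ vertices leaves more than $\eta n$ edges uncovered. For $x\in\mathcal X$, put $\bar x_u=\min\{x_u,1\}$. The degree bound gives $\Phi(x)\le\sum_{uv\in E}\max\{\bar x_u,\bar x_v\}$. The right side is convex on the polytope $\{\bar x\in[0,1]^n\mid\sum_u\bar x_u\le k\}$, whose vertices are integral, so it is at most $|E|-\eta n$. Hence $\Gamma<0$ on $\mathcal X$.

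Testing whether the returned allocation is admissible and has $\Gamma\ge0$ distinguishes the two cases. ∎

## B Proofs of the upper bound

### B.1 Proof of Lemma 7

By Lemma 2, $\mathcal P=\mathcal P_{m^\pi}$ for a deterministic policy $\pi$. Let $R$ be the set of states that $\pi$ visits with positive probability from $\rho$. This set is closed under the transitions of $\pi$. Iterating (1) shows that
$$x\in\mathcal P\iff G(s,\pi(s);x)=0\ \ \forall s\in R\iff D^\pi(s;x)=0\ \ \forall s\in R.\tag{4}$$
Suppose that some probe lies outside $\mathcal P$.

**Step 1: Choosing a state.** We find $s_0\in R$, an index $j$, a number $w>0$, and a random state $\mathbf s$ such that $Y_i=H\,G(\mathbf s,\pi(\mathbf s);x^i)$ satisfies
$$0\le Y_i\le Hw,\qquad\mathbb EY_i=D^\pi(s_0;x^i)\le w=D^\pi(s_0;x^j)\qquad\text{for all }i.\tag{5}$$

When $H=1/(1-\gamma)$, choose $(s_0,j)$ to maximize $D^\pi(s_0;x^j)$ over $R\times\{0,\dots,K\}$, and let $w$ be the maximum. Draw $\mathbf s$ from the distribution $(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=\cdot\mid s_0)$, which is supported on $R$. Equation (1) gives the stated mean. It also gives $G(s,\pi(s);x^i)\le D^\pi(s;x^i)\le w$ for $s\in R$.

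When the MDP is acyclic, let $s_0$ be the last state of $R$, in a topological order, with $\max_iD^\pi(s_0;x^i)>0$. Let this maximum be $w$, attained at $j$. Then $s_0\ne\bot$, and $D^\pi(\cdot;x^i)$ vanishes at all successors of $s_0$ under $\pi$. By (1), the choice $\mathbf s=s_0$ satisfies (5) with $H=1$.

**Step 2: Using the margin.** Define the affine function
$$W(x)=V^\pi(s_0;x)-V^{\pi_j}(s_0;x),$$
and put $\lambda=\|\nabla W\|_\infty$ and $u=w+\epsilon\lambda/2>0$. By (4), $W\ge0$ on $B(x^\star,\epsilon)$, so $W(x^\star)\ge\epsilon\lambda$. On the other hand, $W(x^j)=-w$. Since $\|x^0-x^j\|_1\le\epsilon/2$ and $\|x^i-x^j\|_1\le\epsilon$,
$$W(x^\star)-W(x^0)\ge u,\qquad|W(x^i)|\le2u\quad\text{for all }i.\tag{6}$$

**Step 3: Sampling a candidate.** Let $g$ be the random candidate with tuple $(s_0,j,\mathbf s,\pi(\mathbf s))$. By (2) and (5), $\mathbb Eg_i=W(x^i)$. Also, $|g_i-\mathbb Eg_i|\le Hw$ and $\operatorname{Var}g_i\le\mathbb EY_i^2\le Hw^2$. Together with (6), these give
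$$\|g\|_\infty\le3Hu,\qquad\mathbb Eg_i^2\le5Hu^2.$$
Write $\alpha=\langle g,p^\star-p\rangle$ and $\sigma^2=\sum_ip_ig_i^2$. Because the entries of $p^\star-p$ sum to zero,
$$\mathbb E\alpha=\sum_{i=1}^K(p_i^\star-p_i)\big(W(x^i)-W(x^0)\big)=\frac\epsilon2\big(W(x^\star)-W(x^0)\big)\ge\frac{\epsilon u}2.$$
For $\eta_0=\epsilon/(20Hu)$, it follows that
$$\mathbb E[\eta_0\alpha-\eta_0^2\sigma^2]\ge\frac{\epsilon^2}{40H}-\frac{\epsilon^2}{80H}=\beta.$$
Some realization therefore has $\alpha\ge\beta/\eta_0+\eta_0\sigma^2>0$, and in particular $g\ne0$. Since $1/\eta_0\ge\|g\|_\infty$, we get $\alpha\ge\beta\|g\|_\infty$. The AM–GM inequality gives $\alpha\ge2\sqrt\beta\,\sigma$. ∎

### B.2 Proof of Theorem 5

Build a tree of probability vectors with the uniform vector at the root. A node $p$ has one child for each nonzero candidate $g$. To define it, put $\sigma^2=\sum_ip_ig_i^2$, and let $\eta$ be the largest number in $\{2^z\mid z\in\mathbb Z\}$ with $\eta\|g\|_\infty\le1$ and $\eta^2\sigma^2\le\beta$. The child is
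$$p_i'=\frac{p_i(1+\eta g_i+\eta^2g_i^2)}{1+\eta\langle p,g\rangle+\eta^2\sigma^2}.$$
All entries remain positive. At every node of depth at most $T$, record a deterministic best response to the barycenter of the probes. There are at most $(2N^3)^{T+1}$ such nodes.

Fix an $\epsilon$-wide region $\mathcal P$, with $x^\star$ and $p^\star$ as in Lemma 7. The probes of a node are the vertices of a full-dimensional simplex. If they all lie in $\mathcal P$, their barycenter is interior to $\mathcal P$, and the recorded policy has region $\mathcal P$ by Lemma 2.

Otherwise, follow a candidate satisfying (3), and write $\alpha=\langle g,p^\star-p\rangle$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and $\ln(1+y)\le y$, we obtain
$$\mathrm{KL}(p^\star\|p)-\mathrm{KL}(p^\star\|p')\ge\eta\alpha-\eta^2\sigma^2\ge\eta\alpha-\eta\sigma\sqrt\beta\ge\eta\alpha/2.$$
By maximality of $\eta$, either $\eta\|g\|_\infty>1/2$ or $\eta\sigma>\sqrt\beta/2$. In both cases, (3) gives $\eta\alpha\ge\beta/2$. The divergence thus drops by at least $\beta/4=\epsilon^2/(320H)$. It is nonnegative and starts at no more than $\ln(K+1)$, so at most $T$ such steps are possible. Hence $\mathcal P$ is recorded.

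Each node requires solving $K+2$ MDPs, and the linear program of Section 3.2 discards regions that are not $\epsilon$-wide. It remains to bound the lengths of the numbers. Once $\pi_0,\dots,\pi_K$ are fixed, each $g_i$ is an affine function of $p$ with coefficients of length $\mathsf{size}^{O(1)}$. If $p$ has length $b$, its children therefore have length at most $N^{O(1)}(b+\mathsf{size}^{O(1)})$. All numbers in the tree have length $N^{O(T)}\,\mathsf{size}^{O(1)}$, and the time bound follows. ∎

## C Proofs of the lower bounds

Throughout this appendix, $C=1$, $q\ge2$ is a power of two, and $\Sigma=\{0,1\}^{\log q}$.

**Definition 10 (Register).** An *$\epsilon$-register* of length $n$ is an MDP with decoys, distinguished states $\mathsf{claim}(i,b)$ for $i\in[n]$ and $b\in\Sigma$, and a number $\Delta\in(0,1]$, such that:

1. The leader's value is the same from all claim states and under all policies.
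2. For each $y\in\Sigma^n$, there are $x^y\in\mathcal X$ and a deterministic policy $\pi^y$ such that, for all $x\in B(x^y,\epsilon)$, all $i$, and all $b\ne y_i$,
$$V^{\pi^y}(\mathsf{claim}(i,y_i);x)=V(\mathsf{claim}(i,y_i);x)\ge V(\mathsf{claim}(i,b);x)+\Delta.$$

Its *capacity* is $L=n\log q$. We identify $\Sigma^n$ with $\{0,1\}^L$.

### C.1 From registers to reward design

**Lemma 11.** Take an $\epsilon$-register of capacity $L$, with $\epsilon\le1$, and a 3-CNF formula with $J\ge1$ clauses on at most $L$ variables. By adding $2L+J$ states with at most $\max\{q,8\}$ actions each, and one decoy, one can efficiently construct an instance with these properties:

1. Some optimal allocation has margin at least $\epsilon$.
2. Every optimal allocation yields, in polynomial time, an assignment satisfying the maximum number of clauses.
3. For the formula consisting of all $2L$ unit clauses, there are at least $2^L$ optimal regions that are $\epsilon$-wide.

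The construction preserves acyclicity.

*Proof.* For each bit position $u$, lying in symbol $i$, and each $e\in\{0,1\}$, add a state $\mathsf{bit}(u,e)$. There the follower chooses a symbol $b$ whose bit at that position is $e$ and moves to $\mathsf{claim}(i,b)$.

Add a decoy $\circ$, and put $w=\gamma^2\Delta/16$. Add one state per clause, and let $\rho$ be uniform on these states. An action at a clause state assigns values $(e_u)$ to the variables of the clause. It leads to each $\mathsf{bit}(u,e_u)$ with probability $1/4$. A satisfying action also leads to $\circ$ with probability $w$, whereas the falsifying action pays an immediate reward of $2w$. The remaining probability goes to $\bot$. The follower's action value is
$$\frac\gamma4\sum_uV(\mathsf{bit}(u,e_u);x)+\begin{cases}\gamma wx_\circ&\text{if the action satisfies the clause},\\2w&\text{otherwise}.\end{cases}\tag{7}$$
By the first register property, the leader's payoff is a constant plus $\gamma w/J$ times the expected number of clause states at which a satisfying action is chosen.

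Given $x\in\mathcal X$, set variable $u$ to $1$ exactly when $V(\mathsf{bit}(u,1);x)>V(\mathsf{bit}(u,0);x)$. If this assignment falsifies a clause, the falsifying action maximizes the sum in (7). Since $2w>\gamma wx_\circ$, it is the unique optimal action. Thus no best response chooses more satisfying actions than the number of clauses this assignment satisfies.

Conversely, take any assignment $y$ and extend $x^y$ by $x_\circ=0$. On $B(x^y,\epsilon)$, the symbol $y_i$ is optimal at each bit state that agrees with $y$, and the opposite bit state is worse by at least $\gamma\Delta$. A clause action that disagrees with $y$ therefore loses at least $4w$ in the first term of (7). The second term lies in $[-w,2w]$. Hence the action agreeing with $y$ is uniquely optimal at every clause state, throughout the ball.

The ball thus lies in the region of the policy that answers according to $y$ and then follows $\pi^y$. Taking $y$ to satisfy the maximum number of clauses proves the first two properties. For the third, every assignment satisfies exactly $L$ unit clauses. Distinct assignments require distinct actions at some clause state, so their regions differ. ∎

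### C.2 An acyclic register

We use the following result (Naor and Naor, 1993; Alon et al., 1992). For a finite set $U$ with $|U|\ge2$ and $\zeta\in(0,1/2)$, one can construct in time polynomial in $|U|/\zeta$ a set $\Omega$ of size $(\zeta^{-1}\log|U|)^{O(1)}$ and functions $\chi_u:\Omega\to\{\pm1\}$, $u\in U$, such that
$$\Big|\mathbb E_{\omega\in\Omega}\prod_{u\in I}\chi_u(\omega)\Big|\le\zeta\qquad\text{for all }I\subseteq U\text{ with }1\le|I|\le4.$$

**Lemma 12.** There is an absolute constant $a_0$ such that the following holds for all integers $\ell,t\ge1$. For some $K_0\le2^\ell(2t\log q)^{a_0}$, one can construct, in time polynomial in $2^\ell tq$, distributions $\mu_{j,b}$ on $[K_0]$ indexed by $j\in[\ell t^2]$ and $b\in\Sigma$. For each $y\in\Sigma^{\ell t^2}$, there is a probability vector $\hat x^y\in\mathbb R^{K_0}$ with
$$\langle\mu_{j,y_j}-\mu_{j,b},\ \hat x^y+\delta\rangle\ge\kappa\,(1-16t\|\delta\|_1),\qquad\kappa=\frac1{8tK_0},\tag{8}$$
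for all $j$, all $b\ne y_j$, and all $\delta\in\mathbb R^{K_0}$.

*Proof.* Apply the cited result with $U=[t^2]\times\Sigma$ and $\zeta=(4t)^{-4}$. Put $\lambda=1/(4t)$. We first show that, for each $Q\subseteq U$ of size $t^2$, some $f:\Omega\to[-1,1]$ satisfies
$$|\mathbb E[f\chi_u]-\lambda\mathbf 1_Q(u)|\le\lambda/4\qquad\text{for all }u\in U.\tag{9}$$
Suppose not. Separating the compact convex set of vectors $(\mathbb E[f\chi_u])_u$ from the box in (9) gives $z\in\mathbb R^U$, with $\|z\|_2=1$, such that $F=\sum_uz_u\chi_u$ satisfies
$$\mathbb E|F|<\lambda\Big(\sum_{u\in Q}z_u-\frac{\|z\|_1}4\Big).$$
Since $\sum_{u\in Q}z_u\le t$, we have $\|z\|_1<4t$ and $\mathbb E|F|<1/4$. Comparison with independent signs gives
$$\mathbb EF^2\ge1-\zeta\|z\|_1^2\ge15/16,\qquad\mathbb EF^4\le3+\zeta\|z\|_1^4\le4.$$
By Hölder's inequality, $\mathbb E|F|\ge(\mathbb EF^2)^{3/2}/(\mathbb EF^4)^{1/2}>1/4$, a contradiction.

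Now identify $[K_0]$ with $\Omega\times\{\pm1\}^\ell$, and write $j=(g,i)\in[\ell]\times[t^2]$. Given $y$, let $f_g$ satisfy (9) for $Q=\{(i,y_{g,i})\mid i\in[t^2]\}$. Define
$$\mu_{(g,i),b}(\omega,\sigma)=\frac{1+\sigma_g\chi_{(i,b)}(\omega)}{K_0},\qquad\hat x^y(\omega,\sigma)=\frac1{|\Omega|}\prod_{g=1}^\ell\frac{1+\sigma_gf_g(\omega)}2.$$
Both are probability vectors, and $K_0\langle\mu_{(g,i),b},\hat x^y\rangle=1+\mathbb E[f_g\chi_{(i,b)}]$. By (9), the left side of (8) is at least $\lambda/(2K_0)=\kappa$ when $\delta=0$. The perturbation changes it by at most $2\|\delta\|_1/K_0$. ∎

Take $[K_0]$ as the set of decoys, and let $\mathsf{claim}(j,b)$ move to a decoy drawn from $\mu_{j,b}$. By (8), this is an acyclic $1/(64t)$-register of capacity $\ell t^2\log q$, with $\Delta=3\gamma\kappa/4$.

### C.3 A register with cycles

**Lemma 13.** Let $\ell,t,K_0$ be as in Lemma 12. Let $k,d\ge2$ be integers, put $M=(2kd)^k$, and assume
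$$\frac1{1-\gamma}\ge9(k+1)M,\qquad q\ge9kdM.$$
There is a $1/(64t)$-register of capacity $\ell t^2d^k\log q$ with $MK_0$ decoys, at most $\ell t^2(k+1)q^{2k+2}+1$ other states, and at most $q^{kd}$ actions. It can be constructed in time polynomial in these bounds and the length of $\gamma$.

*Proof.* **Construction.** Identify $\Sigma$ with the field $\mathbb F_q$. Fix subsets $I,\Lambda\subseteq\mathbb F_q$ of sizes $d$ and $2kd$. Put $Z=\Lambda^k$ and $\tau=1/(9M)$. The decoys are $Z\times[K_0]$, so an allocation consists of $M$ blocks $x_z\in\mathbb R^{K_0}$.

A message $y$ has one symbol for each $(j,p)\in[\ell t^2]\times I^k$. Let $f_j$ be the polynomial on $\mathbb F_q^k$, of degree less than $d$ in each variable, with $f_j(p)=y_{j,p}$ on $I^k$. The index $j$ stays fixed along a trajectory. Call a pair $(p,b)$ *true* if $b=f_j(p)$ and *false* otherwise. Truth is used only in the analysis, and the MDP does not depend on $y$.

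Play proceeds in rounds of $k+1$ steps. A state records $j$, the step number, an *anchor* $(p,b)\in\mathbb F_q^k\times\mathbb F_q$, and a *working pair* $(z,b')$ from the same set. At the start of a round, the working pair equals the anchor.

- In step $i\le k$, the follower chooses a univariate polynomial $\phi$ of degree less than $d$ with $\phi(z_i)=b'$. A uniform $\alpha\in\Lambda$ is drawn. Then $z_i$ is replaced by $\alpha$, and $b'$ by $\phi(\alpha)$.
- In step $k+1$, we have $z\in Z$. The follower chooses a univariate polynomial $\psi$ of degree less than $kd$ with $\psi(0)=b$ and $\psi(1)=b'$. With probability $\tau$, he exits to a decoy in block $z$ drawn from $\mu_{j,b'}$. Otherwise, a uniform $\alpha\in\mathbb F_q$ is drawn, and a new round starts with anchor $(p+\alpha(z-p),\psi(\alpha))$.

The state $\mathsf{claim}((j,p),b)$ is the start of a round with index $j$ and anchor $(p,b)$. The policy $\pi^y$ answers with the restriction of $f_j$ to the relevant line whenever both pairs are true, and it is arbitrary elsewhere. From a true anchor, it keeps both pairs true.

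**Values.** Exits are independent of the follower's choices, so we may run the rounds forever and account for exits by discounting. Let $\theta=(1-\tau)\gamma^{k+1}$, and let $(z_\nu,b'_\nu)$ be the final working pair of round $\nu\ge0$. From a claim state, any policy has follower value
$$\tau\gamma^{k+1}\sum_{\nu\ge0}\theta^\nu\,\mathbb E\langle\mu_{j,b'_\nu},x_{z_\nu}\rangle.\tag{10}$$
The leader's value is always $\tau\gamma^{k+1}/(1-\theta)$, which proves the first register property. Under every policy, $z_\nu$ is uniform on $Z$ and independent of the history before round $\nu$.

Define $x^y_z=\hat x^{f(z)}/M$, where $f(z)=(f_j(z))_j$. Then $x^y\in\mathcal X$. Consider $x=x^y+\delta$ with $\|\delta\|_1\le1/(64t)$, and put $\xi(z)=16tM\|\delta_z\|_1$. The average of $\xi$ over $Z$ is at most $1/4$, and its maximum is at most $M/4$. For every false pair $(z,b')$ with $z\in Z$, inequality (8) gives
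$$\langle\mu_{j,f_j(z)}-\mu_{j,b'},x_z\rangle\ge\frac\kappa M\,(1-\xi(z)).\tag{11}$$

**Persistence of false pairs.** Fix a policy and a starting claim state. Let $X_\nu$ indicate that the anchor of round $\nu$ is false, and let $Y_\nu$ indicate that $(z_\nu,b'_\nu)$ is false. Put
$$A=\sum_\nu\theta^\nu\,\mathbb EX_\nu,\qquad A'=\sum_\nu\theta^\nu\,\mathbb E[(1-X_\nu)Y_\nu].$$
If the working pair is false, then $\phi$ differs from the true restriction and agrees with it at fewer than $d$ points. Consequently,
$$\mathbb E[X_\nu Y_\nu]\ge\Big(1-\frac1{2k}\Big)^k\,\mathbb EX_\nu\ge\frac12\,\mathbb EX_\nu.$$
Independence also gives $\mathbb E[X_\nu\xi(z_\nu)]\le\mathbb EX_\nu/4$. Splitting according to the value of $X_\nu$, we obtain
$$\sum_\nu\theta^\nu\,\mathbb E\big[Y_\nu(1-\xi(z_\nu))\big]\ge\frac A4-\frac{MA'}4.\tag{12}$$

If either pair is false in step $k+1$, then $\psi$ differs from $\alpha\mapsto f_j(p+\alpha(z-p))$. Both polynomials have degree less than $kd$, so
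$$\mathbb EX_{\nu+1}\ge(1-kd/q)\big(\mathbb EX_\nu+\mathbb E[(1-X_\nu)Y_\nu]\big).$$
Summing gives $A\ge\theta'(A+A')$, where $\theta'=\theta(1-kd/q)$. The assumptions imply
$$1-\theta'\le\tau+(k+1)(1-\gamma)+kd/q\le\frac1{3M}.$$
Hence $A'\le A/(3M-1)\le A/(2M)$, and the right side of (12) is at least $A/8\ge X_0/8$.

By (10) and (11), the value of the fixed policy is at most the value of $\pi^y$ from the corresponding true claim state, minus $\Delta X_0$, where $\Delta=\tau\gamma^{k+1}\kappa/(8M)$. The cases $X_0=0$ and $X_0=1$ give the two parts of the second register property. ∎

### C.4 Proofs of Theorems 8 and 9

**The function $h$.** Write $H_\gamma=1/(1-\gamma)$. Let $k=\lceil\sqrt{\log H_\gamma}\rceil$, and let $d$ be the largest nonnegative integer with $9(k+1)(2kd)^k\le H_\gamma$. If $k,d\ge2$, use the register of Lemma 13. Otherwise, and for the acyclic statements, use the register of Appendix C.2 and set $k=d=M=1$. In either case, define $h=d^{k-1}/k\ge1$.

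For $\gamma$ close to $1$, we have $k,d\ge2$ and
$$d\le H_\gamma^{1/k}=H_\gamma^{o(1)},\qquad H_\gamma\ge d^k\ge\frac{H_\gamma}{9(k+1)(4k)^k}=H_\gamma^{1-o(1)}.$$
Thus $h(\gamma)=H_\gamma^{1-o(1)}$.

**Proof of Theorem 8.** Choose
$$t=\Big\lfloor\frac1{64\epsilon}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\log K}4\Big\rfloor,\qquad\log q=\Big\lfloor\frac{\log N}{4kd}\Big\rfloor,\qquad a=5a_0.$$
The numbers $t,k,d,M$ do not depend on $N$, so $q\ge9kdM$ for large $N$. We obtain an $\epsilon$-register of capacity
$$L=\ell t^2d^k\log q\ge c_0h\,\epsilon^{-2}\log K\log N,\qquad c_0=2^{-20}.$$
Apply Lemma 11 to a formula with $O(L^3)$ clauses. Since $(\log N)^{a_0}\le K^{1/5}$, the number of decoys is at most $M2^\ell(2t\log q)^{a_0}+1\le K^{1/2}$ for large $N$. There are at most $N^{1/2}(\log N)^{O(1)}$ states and $N^{1/4}$ actions, and hence at most $N$ state-action pairs. The third property in Lemma 11 completes the proof. ∎

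**Proof of Theorem 9.** Take a 3-CNF formula on $n$ variables, without repeated clauses.

For part 1, use the preceding construction with $N=K=2^b$, where $b=\lceil\epsilon\sqrt{n/(c_0h)}\rceil$. The capacity is at least $n$, and the instance is built in time $2^{O(\sqrt n)}$. By Lemma 11, it satisfies the promise, and any optimal allocation decides satisfiability. An algorithm with the stated running time would solve 3-SAT in time
$$2^{c_1h\epsilon^{-2}b^2+O(b)}=2^{(c_1/c_0+o(1))n}.$$
This contradicts ETH for $c_1=c_0\delta/2$, where $\delta$ is the constant in that hypothesis.

For part 2, apply Lemma 13 with $\ell=t=1$, $d=2$, $k=\lceil\log n\rceil$, and $1/(1-\gamma)=9(k+1)M$. Let $q$ be the least power of two that is at least $18kM$. The capacity is at least $2^k\ge n$, and the size of the register is $2^{O(k^2\log k)}$. Lemma 11 then gives a quasi-polynomial reduction from 3-SAT to the task with $\epsilon=1/64$. ∎
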